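# Reconstruction of convex functions from inexact slopes: the threshold at Hölder exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function that is bounded from below is determined, up to a constant, by its slope. We ask whether it can be computed from its slope in high dimension. Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, with an $\alpha$-Hölder gradient and a known minimizer, and suppose that only inexact values of $\|\nabla\varphi\|$ are available. We prove that a randomized algorithm can recover $\nabla\varphi(x)$ and $\varphi(x)-\min\varphi$ to normalized accuracy $\varepsilon$, with a number of evaluations and an inverse precision polynomial in $n/\varepsilon$, if and only if $\alpha>1/3$. For $\alpha=1$ the number of evaluations is linear in $n$, which is optimal. For $\alpha\le 1/3$ and large $n$, even $2^{\sqrt n/2}$ evaluations of precision $2^{-\sqrt n}$ do not give the gradient to accuracy $n^{-2}$.

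**Keywords** Slope · Determination of convex functions · Eikonal equation · Oracle complexity · Onsager exponent

**Mathematics Subject Classification** Primary: 90C25 · 90C60; Secondary: 26B25 · 35F21 · 49J52

## 1 Introduction

By the theorem of Moreau and Rockafellar [14, 16], the subdifferential of a proper lower semicontinuous convex function determines the function up to a constant. Boulmezaoud, Cieutat and Daniilidis [1] discovered that, for $\mathcal C^2$ convex functions bounded from below, the norm of the gradient is already enough. Pérez-Aros, Salas and Vilches [15] removed the smoothness assumption. For proper lower semicontinuous convex functions on a Hilbert space that are bounded from below, they proved that

$$s_{\varphi_1}=s_{\varphi_2}\quad\Longrightarrow\quad \varphi_1=\varphi_2+\text{constant},\tag{1}$$

where $s_\varphi(x)=\operatorname{dist}(0,\partial\varphi(x))$ is the slope of $\varphi$ at $x$.

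This result has since been carried to Banach spaces [18], to metric spaces [6, 7] and to classes of functions unbounded from below [8]. Daniilidis and Drusvyatskiy [5] showed that it is stable under uniformly small perturbations of the slope.

Implication (1) says that one number per point contains all the first-order information. It does not say whether that information can be extracted. The value of $s_\varphi$ at $x$ does not give the direction of $\nabla\varphi(x)$, and one has to solve the eikonal equation $\|\nabla\varphi\|=s_\varphi$, whose right-hand side is in general neither convex nor smooth. Sampling the slope on a grid and applying [5] takes exponentially many evaluations in the dimension. Grid-free methods are available for state-independent Hamiltonians [9], but in the state-dependent case they lead to nonconvex problems over trajectories [2].

In this work we determine when the extraction is possible at polynomial cost, in the usual scale of Hölder-smooth convex functions. A minimizer is assumed to be known, since otherwise the cost is exponential even for Lipschitz gradients (Remark 3.1). Our main result (Corollary 4.1) reads as follows:

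> *For convex functions on $\mathbb R^n$ with an $\alpha$-Hölder gradient and a known minimizer, gradients and optimality gaps can be computed from polynomially many slope evaluations of inverse-polynomial precision if and only if $\alpha>1/3$.*

Thus (1), which holds without any regularity, has a regularity threshold once it is made effective. To our knowledge, neither half of this statement was known.

The positive half (Theorem 3.1) uses no strong convexity or growth condition. We run a local method on a nonconvex action functional built from the averaged squared slope, and we show that every almost stationary curve of small action reveals the gradient. Averaging at scale $\delta$ disturbs the underlying monotonicity formula by at most $n\delta^{3\alpha-1}$. This is the mechanism by which Constantin, E and Titi [3] proved conservation of energy for the Euler equations above Onsager's exponent $1/3$.

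The negative half (Theorem 4.1) shows that the exponent belongs to the problem and not to the method. In this respect it plays the role of Isett's theorem [12] for the Euler equations, although the construction is different. We build convex functions with many scales, in which the trace left on the slope by each scale is cancelled by the next one, except on a set that is exponentially hard to find.

The article is organized as follows. Section 2 fixes the model and explains the idea in the smooth case. Section 3 contains the reconstruction theorem for $\alpha>1/3$. Section 4 contains the lower bound for $\alpha\le1/3$.

## 2 Preliminaries and problem formulation

We endow $\mathbb R^n$ with the Euclidean norm. The letter $C$ denotes absolute constants, which may change from line to line. For $\alpha\in\,]0,1]$, let $\mathcal F^n_\alpha$ be the set of differentiable convex functions $\varphi:\mathbb R^n\to\mathbb R$ such that

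$$\|\nabla\varphi(y)-\nabla\varphi(y')\|\le\|y-y'\|^\alpha,\qquad\forall y,y'\in\mathbb R^n.$$

When $\varphi$ is fixed we write $s=\|\nabla\varphi\|$ and $V=\frac12s^2$.

A *slope oracle of precision* $\zeta$ answers a query $y\in\mathbb R^n$ with a number $\hat s$ such that $|\hat s-s(y)|\le\zeta$. Algorithms may be randomized and adaptive, and they have no other access to $\varphi$. The *error* of an estimate $p$ of a quantity $p^*$ is $(\mathbb E\|p-p^*\|^2)^{1/2}$.

**Definition 2.1** Reconstruction of gradients is *tractable* for the exponent $\alpha$ if there is $c>0$ with the following property. For all $n\ge1$ and $\varepsilon\in\,]0,1/2]$, some algorithm using at most $(n/\varepsilon)^c$ queries estimates $\nabla\varphi(x)$ with error at most $\varepsilon$, for every $\varphi\in\mathcal F^n_\alpha$ minimized at $0$, every $\|x\|\le1$, and every slope oracle of precision $(\varepsilon/n)^c$. Tractability for values is defined in the same way, with $\varphi(x)-\varphi(0)$ in place of $\nabla\varphi(x)$.

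Other minimizers, distances and Hölder constants reduce to this case by translation and scaling.

Let $b$ and $u$ be uniformly distributed on the unit ball and on the unit sphere. For a continuous function $\psi$ and $\delta>0$, put $\psi_\delta(y)=\mathbb E\,\psi(y+\delta b)$. By the divergence theorem, $\psi_\delta$ is of class $\mathcal C^1$ and

$$\nabla\psi_\delta(y)=\frac n\delta\,\mathbb E\,[\psi(y+\delta u)\,u].\tag{2}$$

We will use two standard facts.

**Lemma 2.1**

(a) *Let $\psi$ be continuous on an open convex set. Suppose that at every point $\psi$ is touched from below, locally, by a $\mathcal C^2$ function whose Hessian at that point is positive semidefinite. Then $\psi$ is convex.*

(b) *Let $\psi:\mathbb R^n\to\mathbb R$ be convex, with $\psi(y+e)+\psi(y-e)-2\psi(y)\le B\|e\|^{4/3}$ for all $y,e$. Then $\psi$ is differentiable and $\nabla\psi$ is $\frac13$-Hölder with constant $3B$.*

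*Proof* (a) Suppose that convexity fails on a segment, parametrized by $t$. After subtracting an affine function and adding a small positive multiple of $t^2$, the restriction of $\psi$ has an interior maximum. The touching function, modified in the same way, has a local maximum there with positive second derivative. This is impossible.

(b) For $\xi\in\partial\psi(y)$ we get $0\le\psi(y+e)-\psi(y)-\langle\xi,e\rangle\le B\|e\|^{4/3}$, so $\xi=\nabla\psi(y)$. If $\|e\|=\|y'-y\|$, then

$$\langle\nabla\psi(y')-\xi,e\rangle\le\psi(y'+e)-\psi(y')-\langle\xi,e\rangle\le B(2\|e\|)^{4/3}.$$

It remains to maximize over the direction of $e$. □

We close this section with the smooth computation behind the algorithm. The monotonicity in its proof goes back to [1]; see also [8, Proposition 3.2].

**Proposition 2.1** *Let $\varphi$ be convex, of class $\mathcal C^2$ and minimized at $0$. If $\ddot\gamma=\nabla V(\gamma)$ on $[0,T]$, $\gamma(0)=x$ and $\gamma(T)=0$, then*

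$$\|\dot\gamma(0)+\nabla\varphi(x)\|^2\le\frac2T\int_0^T\Big(\tfrac12\|\dot\gamma\|^2+V(\gamma)\Big)dt.$$

*Proof* Put $r=\dot\gamma+\nabla\varphi(\gamma)$. Since $\nabla V=\nabla^2\varphi\,\nabla\varphi$, we have $\dot r=\nabla^2\varphi(\gamma)r$. Hence $\|r\|$ is nondecreasing, and

$$T\|r(0)\|^2\le\int_0^T\|r\|^2dt=\int_0^T\big(\|\dot\gamma\|^2+2V(\gamma)\big)dt+2\big(\varphi(0)-\varphi(x)\big).$$

The last term is nonpositive. □

So the action need not be minimized. Any stationary curve whose action is small compared with $T$ will do.

## 3 Reconstruction when $\alpha>1/3$

Fix $\varphi\in\mathcal F^n_\alpha$ with $s(0)\le1$, a point $x$ with $\|x\|\le1$, and parameters $\delta\in\,]0,1]$ and $T\ge1$. Set

$$L=n\delta^{\alpha-1}\ \text{ if }\alpha<1,\qquad L=1\ \text{ if }\alpha=1.$$

We use the two-point estimator of derivative-free optimization (see [11, 17]),

$$W(y,u)=\frac n{2\delta}\big(V(y+\delta u)-V(y-\delta u)\big)u.$$

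By (2), its mean is $\nabla V_\delta(y)$. The difficulty is that $2V_\delta$ is not the squared slope of $\varphi_\delta$. Part (iii) of the next lemma bounds the effect of this discrepancy.

**Lemma 3.1** *For all $y,v\in\mathbb R^n$:*

(i) $\|\nabla\varphi_\delta(y)-\nabla\varphi(y)\|\le\delta^\alpha$, $\ \|\nabla\varphi_\delta(y)\|^2\le2V_\delta(y)$, *and* $s(y)\le1+\sqrt{2V_\delta(y)}$.

(ii) $\|\nabla^2\varphi_\delta(y)\|\le L$, $\ \|\nabla V_\delta(y)\|\le L(s(y)+1)$, *and* $\mathbb E\|W(y,u)\|^2\le2nL^2(s(y)+1)^2$.

(iii) $\big\langle\nabla^2\varphi_\delta(y)v+\nabla V_\delta(y),\,v+\nabla\varphi_\delta(y)\big\rangle\ge-n\delta^{3\alpha-1}$.

*Proof* Part (i) follows from the Hölder condition and Jensen's inequality. By (2), the convex function $\varphi_\delta$ is of class $\mathcal C^2$ and

$$\operatorname{tr}\nabla^2\varphi_\delta(y)=\frac n\delta\,\mathbb E\langle\nabla\varphi(y+\delta u)-\nabla\varphi(y),u\rangle\le n\delta^{\alpha-1}.\tag{3}$$

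Moreover, $\|W(y,u)\|\le n\delta^{\alpha-1}(s(y)+1)$. This proves (ii) for $\alpha<1$.

For $\alpha=1$, the map $\nabla\varphi$ is $1$-Lipschitz, and $V$ is $(s(y)+1)$-Lipschitz on the ball of radius $\delta$ about $y$. This gives the first two bounds. The function $u\mapsto(V(y+\delta u)-V(y-\delta u))/(2\delta)$ is odd and $(s(y)+1)$-Lipschitz. By the Poincaré inequality on the sphere, its second moment is at most $(s(y)+1)^2/(n-1)$. This gives the third bound for $n\ge2$, and the case $n=1$ is immediate.

To prove (iii) we may assume that $\varphi$ is smooth. Indeed, mollification preserves $\mathcal F^n_\alpha$, and by (2) all terms pass to the limit under locally uniform convergence of gradients. Put

$$H=\nabla^2\varphi(y+\delta b),\qquad z=\nabla\varphi(y+\delta b)-\nabla\varphi_\delta(y),\qquad r=v+\nabla\varphi_\delta(y).$$

The left-hand side of (iii) equals $\mathbb E\langle H(r+z),r\rangle$. Since $H$ is positive semidefinite and $\|z\|\le2\delta^\alpha$,

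$$\langle H(r+z),r\rangle=\big\langle H(r+\tfrac z2),r+\tfrac z2\big\rangle-\tfrac14\langle Hz,z\rangle\ge-\delta^{2\alpha}\operatorname{tr}H.$$

We conclude by (3). □

Let $\Gamma$ be the affine space of curves $\gamma\in H^1([0,T],\mathbb R^n)$ with $\gamma(0)=x$ and $\gamma(T)=0$. Its direction space $E=H^1_0$ carries the norm $\|\xi\|_E=\|\dot\xi\|_{L^2}$, and $\|\xi\|_{L^2}\le T\|\xi\|_E$. The action

$$\mathcal A(\gamma)=\int_0^T\Big(\tfrac12\|\dot\gamma\|^2+V_\delta(\gamma)\Big)dt$$

is of class $\mathcal C^1$ on $\Gamma$. Integration by parts gives $\nabla\mathcal A(\gamma)=\gamma-\mathcal P\gamma$, where $\mathcal P\gamma$ is the curve in $\Gamma$ with acceleration $\nabla V_\delta(\gamma)$. With $\gamma^\circ(\tau)=(1-\tau/T)x$ and $k_t(\tau)=\min\{t,\tau\}-t\tau/T$, we have

$$\mathcal P\gamma=\gamma^\circ-\int_0^Tk_t\,\nabla V_\delta(\gamma(t))\,dt,\qquad-(\mathcal P\gamma)'(0)=\frac xT+\int_0^T\Big(1-\frac tT\Big)\nabla V_\delta(\gamma(t))\,dt.\tag{4}$$

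The next lemma extends Proposition 2.1 to a cluster of curves that is almost stationary on average.

**Lemma 3.2** *Let $\gamma_1,\dots,\gamma_K\in\Gamma$, and put*

$$\bar\gamma=\frac1K\sum_j\mathcal P\gamma_j,\qquad A=\frac1K\sum_j\mathcal A(\gamma_j),\qquad D^2=\frac1K\sum_j\|\gamma_j-\bar\gamma\|_E^2.$$

*Then*

$$\|\dot{\bar\gamma}(0)+\nabla\varphi_\delta(x)\|^2\le\frac{2A+4}T+Tn\delta^{3\alpha-1}+CL^2T^2D\big(\sqrt{1+A}+D\big).$$

*Proof* Write $w_j=\nabla V_\delta(\gamma_j)$, $H_j=\nabla^2\varphi_\delta(\gamma_j)$ and $r_j=\dot{\bar\gamma}+\nabla\varphi_\delta(\gamma_j)$. The acceleration of $\bar\gamma$ is the mean $\bar w$ of the $w_j$. For a family $(a_j)$ of functions on $[0,T]$, put $[a]^2=\frac1K\sum_j\int_0^T\|a_j\|^2dt$.

Since $\varphi_\delta(0)-\varphi_\delta(x)\le\|\nabla\varphi_\delta(0)\|\le2$, Lemma 3.1(i) gives

$$\int_0^T\|\dot\gamma_j+\nabla\varphi_\delta(\gamma_j)\|^2dt\le2\mathcal A(\gamma_j)+4.$$

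Together with Lemma 3.1(ii), this yields

$$[r]\le\sqrt{2A+4}+D,\qquad[w-\bar w]\le[w]\le L\big(\sqrt{2A}+2\sqrt T\big).\tag{5}$$

Almost everywhere on $[0,T]$,

$$\langle r_j,\dot r_j\rangle=\langle r_j,H_j\dot{\bar\gamma}+w_j\rangle+\langle r_j,H_j(\dot\gamma_j-\dot{\bar\gamma})\rangle+\langle r_j,\bar w-w_j\rangle.$$

The first term is at least $-n\delta^{3\alpha-1}$ by Lemma 3.1(iii). The vectors $\bar w-w_j$ sum to zero. So, when the third term is averaged over $j$, we may replace $r_j$ by $\nabla\varphi_\delta(\gamma_j)-\nabla\varphi_\delta(\bar\gamma)$, whose norm is at most $L\|\gamma_j-\bar\gamma\|$. Hence $Q=\frac1K\sum_j\|r_j\|^2$ satisfies

$$Q(0)\le Q(t)+2tn\delta^{3\alpha-1}+2LD[r]+2LTD[w-\bar w],\qquad\forall t\in[0,T].$$

We average over $t$ and use (5). Since $Q(0)=\|\dot{\bar\gamma}(0)+\nabla\varphi_\delta(x)\|^2$, the lemma follows. □

We can now state the reconstruction theorem. The origin need not be an exact minimizer.

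**Theorem 3.1** *Let $\alpha\in\,]1/3,1]$. There is $c=c(\alpha)$ such that, for all $n\ge1$ and $\varepsilon\in\,]0,1/2]$, a randomized algorithm with at most $(n/\varepsilon)^c$ queries of precision $(\varepsilon/n)^c$ returns a vector $p$ satisfying*

$$\big(\mathbb E\|p-\nabla\varphi(x)\|^2\big)^{1/2}\le\|\nabla\varphi(0)\|+\varepsilon$$

*for every $\varphi\in\mathcal F_\alpha^n$ with $\|\nabla\varphi(0)\|\le1$ and every $\|x\|\le1$. The number of arithmetic operations is polynomial in $n/\varepsilon$. If $\alpha=1$, then $n\varepsilon^{-c}$ queries suffice.*

*Proof* We apply a stochastic gradient method with momentum to $\mathcal A$. Evaluating the gradient at a random point of each step is a device taken from [4, 19]. Its combination with two-point estimators, to obtain a linear dependence on $n$, is due to [13].

*Step 1: The algorithm.* Let $T=100/\varepsilon^2$. Let $\delta$ be the largest number such that

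$$\delta^\alpha\le1/T\qquad\text{and}\qquad n\delta^{3\alpha-1}\le1/T^2.$$

This is the only place where $\alpha>1/3$ is used. With large absolute constants $C_1$ and $C_2$, put

$$\Lambda=\lceil C_1nL^2T^3\rceil,\quad M=\lceil C_2L^4T^8\rceil,\quad K=M^2\Lambda,\quad N=MK,\quad\zeta=\frac\delta{nK}.$$

Start from $\eta_0(t)=(1-t)_+x$ and $m_0=0\in E$. For $j=0,\dots,N-1$, do the following.

1. Draw $\rho_j\in[0,1]$, $t_j\in[0,T]$ and a unit vector $u_j$, uniformly and independently. Put $\gamma_j=\eta_j-\rho_jm_j/K$.
2. Query the points $\gamma_j(t_j)\pm\delta u_j$ with precision $\zeta$. From the answers $\hat s_\pm$, form
$$\hat W_j=\frac n{4\delta}(\hat s_+^2-\hat s_-^2)u_j,\qquad\hat g_j=\gamma_j-\gamma^\circ+Tk_{t_j}\hat W_j.$$
3. Put $\eta_{j+1}=\eta_j-m_j/K$ and $m_{j+1}=m_j+(\hat g_j-m_j)/K$.

Finally, draw $i$ uniformly from $\{0,\dots,N-K-1\}$, let $I=\{i,\dots,i+K-1\}$, and return

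$$p=\frac xT+\frac1K\sum_{j\in I}(T-t_j)\hat W_j.$$

The algorithm makes $2N\le CnL^{14}T^{27}$ queries. All curves are piecewise affine with $O(N)$ nodes, so it uses $O(nN^2)$ operations. Since $1/\delta$ and $L$ are polynomial in $n/\varepsilon$, and $L=1$ for $\alpha=1$, the stated costs follow.

*Step 2: Moments.* Let $W_j$ and $g_j$ be the quantities obtained in item 2 from exact answers. Let $\mathbb E_j$ denote expectation conditional on $\gamma_j$ and on all earlier steps, and put $a_j=1+\mathcal A(\gamma_j)$. By (4), $\mathbb E_jg_j=\nabla\mathcal A(\gamma_j)$. The choice of $\zeta$ gives

$$\|\hat W_j-W_j\|\le\big(s(\gamma_j(t_j))+2\big)/K.$$

We also have $\|\gamma_j-\gamma^\circ\|_E^2\le2a_j$ and $\|\dot k_t\|^2_{L^2}\le T$, while $\mathbb E_j(s(\gamma_j(t_j))+2)^2\le Ca_j$ by Lemma 3.1(i). For $C_1$ large, Lemma 3.1(ii) therefore yields

$$\begin{aligned}&\mathbb E_j\big(\|g_j\|_E^2+\|\hat g_j\|_E^2+T^2\|W_j\|^2\big)\le\Lambda a_j,\\&\mathbb E_j\big(\|\hat g_j-g_j\|_E^2+T^2\|\hat W_j-W_j\|^2\big)\le\Lambda a_j/K.\end{aligned}\tag{6}$$

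The same computation and Jensen's inequality give $\|\nabla\mathcal A\|_E^2\le\Lambda(1+\mathcal A)$ on all of $\Gamma$. Thus $\sqrt{1+\mathcal A}$ is $\frac12\sqrt\Lambda$-Lipschitz.

*Step 3: Energy.* Put

$$\Phi_j=1+\mathcal A(\eta_j)+\frac{\|m_j\|_E^2}{2(1-1/K)}.$$

The Lipschitz bound and the Cauchy–Schwarz inequality give $a_j\le(1+\Lambda/K^2)\Phi_j$. Since $\rho_j$ is uniform,

$$\mathbb E\big[\mathcal A(\eta_{j+1})-\mathcal A(\eta_j)\big]=-\tfrac1K\,\mathbb E\langle g_j,m_j\rangle_E.$$

Expanding $\|m_{j+1}\|_E^2$ and using (6), we obtain

$$\begin{aligned}\mathbb E[\Phi_{j+1}-\Phi_j]&\le\mathbb E\Big[-\tfrac1K\|m_j\|_E^2+\tfrac1K\langle\hat g_j-g_j,m_j\rangle_E+\tfrac1{K^2}\|\hat g_j\|_E^2\Big]\\&\le-\tfrac1{2K}\,\mathbb E\|m_j\|_E^2+\tfrac{3\Lambda}{K^2}\,\mathbb E\Phi_j.\end{aligned}$$

Here $N\Lambda/K^2=1/M$. Also, with $\sigma=s(0)$,

$$\Phi_0\le6+\tfrac T2(\sigma^2+3\delta^\alpha)\le CT.\tag{7}$$

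Consequently,

$$\mathbb E\,a_j\le e^{4/M}\Phi_0\quad(j<N),\qquad\sum_{j<N}\mathbb E\|m_j\|_E^2\le CKT.\tag{8}$$

By the choice of $i$, it follows that $\mathbb E\|m_{i+l}\|_E^2\le CT/M$ for $0\le l\le K$.

*Step 4: Conclusion.* Define $\bar\gamma$, $A$ and $D$ as in Lemma 3.2 for the curves $(\gamma_j)_{j\in I}$. Each of these curves is within $\frac1K\sum_{j\in I}\|m_j\|_E$ of $\eta_i$. Their mean differs from $\bar\gamma$ by $\frac1K\sum_{j\in I}\nabla\mathcal A(\gamma_j)$. By item 3,

$$\frac1K\sum_{j\in I}\hat g_j=m_{i+K}-m_i+\frac1K\sum_{j\in I}m_j.$$

The terms $g_j-\nabla\mathcal A(\gamma_j)$ are martingale differences, so (6) and (8) give

$$\mathbb E\Big\|\frac1K\sum_{j\in I}\big(\hat g_j-\nabla\mathcal A(\gamma_j)\big)\Big\|_E^2\le\frac{C\Lambda T}K=\frac{CT}{M^2}.$$

Altogether, $\mathbb ED^2\le CT/M$. The same martingale argument, with the second formula in (4), gives $\mathbb E\|p+\dot{\bar\gamma}(0)\|^2\le CT/M^2$.

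By Lemma 3.2, (7) and (8), for $C_2$ large,

$$\mathbb E\|\dot{\bar\gamma}(0)+\nabla\varphi_\delta(x)\|^2\le\sigma^2+3\delta^\alpha+\frac{14}T+Tn\delta^{3\alpha-1}+\frac{CL^2T^3}{\sqrt M}\le\sigma^2+\frac{19}T.$$

Since $\|\nabla\varphi_\delta(x)-\nabla\varphi(x)\|\le1/T$, the error of $p$ is at most $\sigma+\sqrt{19/T}+2/T\le\sigma+\varepsilon$. □

**Corollary 3.1** *Theorem 3.1 remains true, with a larger $c$, for the estimation of $\varphi(x)-\varphi(0)$.*

*Proof* The function $t\mapsto\langle\nabla\varphi(tx),x\rangle$ is nondecreasing and varies by at most $1$ on $[0,1]$. A Riemann sum with $\lceil2/\varepsilon\rceil$ equally spaced nodes is thus within $\varepsilon/2$ of its integral. Apply Theorem 3.1 at each node with accuracy $\varepsilon/2$. □

Nonsmooth functions are covered through their Moreau–Yosida regularization.

**Corollary 3.2** *Let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex, lower semicontinuous and minimized at $0$. For $\|x\|\le1$ and $\varepsilon\in\,]0,1/2]$, the point $\operatorname{prox}_\psi(x)$ can be estimated with error $\varepsilon$ from $n\varepsilon^{-c}$ evaluations of the step length $y\mapsto\|y-\operatorname{prox}_\psi(y)\|$, where $c$ is an absolute constant.*

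*Proof* The Moreau envelope of $\psi$ belongs to $\mathcal F^n_1$, is minimized at $0$, and has gradient $y-\operatorname{prox}_\psi(y)$. □

**Remark 3.1** Three features of Theorem 3.1 cannot be improved, even for $\alpha=1$ and exact answers.

1. *The term $\|\nabla\varphi(0)\|$.* The linear functions $\pm\langle a,\cdot\rangle$ have the same slope.
2. *The given point of small slope.* Let $\varphi(y)=h(\|y-a\|)$, where $h'(r)=\min\{r,1/4\}$ and $a$ is a uniformly random unit vector. Then $\nabla\varphi(0)=-a/4$. The slope equals $1/4$ outside the ball of radius $1/4$ about $a$, and this ball contains a given point with exponentially small probability.
3. *The factor $n$.* Let $\varphi(y)=\frac14\langle e_1+a,y\rangle^2$, with $a$ uniform on the unit sphere of $e_1^\perp$. A query reveals at most one linear measurement of $a$. After $N\le n-1$ orthonormal measurements, the unmeasured component of $a$ is conditionally symmetric and has mean square $1-N/(n-1)$. Since $\nabla\varphi(e_1)=(e_1+a)/2$, an error of at most $1/4$ requires $N\ge\frac34(n-1)$.

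## 4 Intractability when $\alpha\le1/3$

We now construct convex functions, indexed by a hidden matrix of signs, whose slopes are almost independent of the signs at every point that an algorithm is likely to visit.

The variables are split into $d$ blocks. Near the origin, block $k$ contributes a gradient of size about $2^{-k}$ that varies on the length scale $8^{-k}$, which corresponds to the exponent $1/3$. The blocks share a fixed amount of squared gradient. The way they share it depends on the signs, but the total does not, up to a negligible remainder and outside a small set. We implement this with envelopes of separable solutions of the eikonal equation, as in the classical method of complete integrals [10, Sect. 3.1]. The main point is to keep convexity when an upper envelope is followed by a lower one.

Fix $d\ge2$ and $\omega\in\{-1,1\}^{d\times d}$. Let $\theta_k=4^{-k}$ for $k\ge0$. For $1\le k,i\le d$, put

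$$\rho_k=\frac{8^{-k}}{4\sqrt d},\qquad\tau_k=\frac{\theta_k}{32\sqrt d},\qquad c_{ki}=\omega_{ki}\rho_k,\qquad U_k(r)=(|r|-2\rho_k)_+^{2/3},$$

and let $\tau_{d+1}=0$. For $\kappa\ge0$ and $r\in\mathbb R$, define

$$\Psi_{ki}(\kappa,r)=\Big|\int_{c_{ki}}^r\sqrt{U_k(r')+\kappa}\,dr'\Big|.$$

This function is concave in $\kappa$. It is convex in $r$, because $c_{ki}$ lies in the interval where $U_k$ vanishes.

Let $\Delta$ be the simplex of probability vectors $\beta$ indexed by the pairs $(k,i)$ with $1\le k\le d$ and $0\le i\le d$, together with the pair $(d+1,0)$. The indices $(k,0)$ have no space variable attached to them. Put $b_k=\sum_{j\ge k}\sum_i\beta_{ji}$, so that $b_1=1$, and

$$Q(\beta)=\sum_{k=1}^d\tau_k\beta_{k0}-\frac12\sum_{k=1}^d(b_{k+1}-\theta_k)^2.$$

For $\lambda\in\,]0,1]$ and $y\in\mathbb R^{d\times d}$, define

$$G(\lambda,y)=\max_{\beta\in\Delta}\Big\{\sum_{k,i=1}^d\Psi_{ki}(\lambda^2\beta_{ki},y_{ki})+\lambda Q(\beta)\Big\}.\tag{9}$$

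The function $G$ is continuous, and it is convex in $y$. The hidden set will be

$$\Sigma_\omega=\{y:\ \text{there is }k\text{ such that }\omega_{ki}y_{ki}>0\text{ for all }i\}.$$

Let $\beta$ be a maximizer in (9). Put $\mu_{k0}=\tau_k$ and, for $i\ge1$,

$$\mu_{ki}=\frac\lambda2\Big|\int_{c_{ki}}^{y_{ki}}(U_k+\lambda^2\beta_{ki})^{-1/2}\Big|\in[0,+\infty].$$

Moving mass from one index to another cannot increase the objective. Hence there are real numbers $\nu_1,\dots,\nu_{d+1}$ such that

$$\mu_{ki}\le\nu_k,\ \text{ with equality if }\beta_{ki}>0,\qquad\nu_{k+1}-\nu_k=b_{k+1}-\theta_k.\tag{10}$$

In particular, $\nu_k\ge\tau_k$ for all $k$.

**Lemma 4.1** *Every maximizer $\beta$ in (9) has the following properties.*

(a) $\beta_{d+1,0}\le4^{-d}$.

(b) *If $y\notin\Sigma_\omega$, then $\beta_{k0}=0$ for all $k\le d$.*

(c) *Either $\beta_{d+1,0}>0$, or there are $1\le k,i\le d$ with $\beta_{ki}\ge\theta_k/d$ and $|y_{ki}|>2\rho_k$.*

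*Proof* Suppose that $\beta_{k0}>0$ for some $k\le d+1$. Then $\nu_k=\tau_k$, and we claim that $b_k\le\theta_{k-1}$. This is trivial for $k=1$. For $k\ge2$ it follows from (10), since $\nu_{k-1}\ge\tau_{k-1}\ge\tau_k$. Taking $k=d+1$ proves (a).

If $k\le d$ and $|y_{ki}-c_{ki}|\ge\rho_k$ for some $i$, then

$$\mu_{ki}\ge\frac{\rho_k}{2\sqrt{\theta_{k-1}}}=2\tau_k>\nu_k,$$

which contradicts (10). So $|y_{ki}-c_{ki}|<\rho_k$ for all $i$, and $y\in\Sigma_\omega$. This proves (b).

For (c), suppose that $b_{d+1}=0$, and let $k\ge1$ be the least index with $b_{k+1}\le\theta_k/2$. Then $b_k>\theta_{k-1}/2$, so $b_k-b_{k+1}\ge\theta_k$. By (10), $\nu_k\ge\theta_k/2>\tau_k$, and hence $\beta_{k0}=0$. Thus $\beta_{ki}\ge\theta_k/d$ for some $i\ge1$. If $|y_{ki}|\le2\rho_k$, then

$$\nu_k=\mu_{ki}\le\tfrac32\rho_k\sqrt{d/\theta_k}=\tfrac38\theta_k,$$

a contradiction. □

Property (c) provides an index that can absorb a change of $\lambda$ at a small cost in convexity. This gives the next lemma.

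**Lemma 4.2** *There is an absolute constant $C_0$ such that $G(\lambda,y)+C_0d\,\lambda\log\lambda$ is jointly convex on $]0,1]\times[-1,1]^{d\times d}$. On this set, $G$ is $3d$-Lipschitz in $\lambda$.*

*Proof* The $\lambda$-derivative of the objective in (9) is at most $\sum\sqrt{\beta_{ki}}\,|y_{ki}-c_{ki}|+|Q(\beta)|\le3d$ in absolute value. This proves the second assertion.

For the first, fix an interior point $(\lambda_0,y^0)$ and a maximizer $\beta$. Let $*$ be the index given by Lemma 4.1(c), with $*=(d+1,0)$ in the first alternative. Let $e_*$ be the corresponding vertex of $\Delta$, and put

$$\beta(\lambda)=e_*+(\lambda_0/\lambda)^2(\beta-e_*).$$

Since $\beta_*>0$, we have $\beta(\lambda)\in\Delta$ for $\lambda$ near $\lambda_0$. Inserting $\beta(\lambda)$ in (9) gives a function that touches $G$ from below at $(\lambda_0,y^0)$. We examine its terms.

For $(k,i)\ne*$, the product $\lambda^2\beta_{ki}(\lambda)$ is constant. The corresponding term is a convex function of $y$ alone, and we replace it by a supporting affine function.

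The term $\lambda Q(\beta(\lambda))$ has the form $q_0\lambda+q_1\lambda_0^2/\lambda+q_2\lambda_0^4/\lambda^3$, with $|q_1|,|q_2|\le Cd$. Its second derivative at $\lambda_0$ is at least $-Cd/\lambda_0$.

If $*=(k,i)$ with $i\ge1$, there remains the term $\Psi(\kappa,r)$, where $\Psi=\Psi_{ki}$, $r=y_{ki}$ and $\kappa=\lambda^2-\lambda_0^2(1-\beta_*)$. By symmetry we may assume that $r>2\rho_k$. This term is of class $\mathcal C^2$ near the point. With $p=\sqrt{U_k+\kappa}$,

$$\Psi_\kappa\ge0,\qquad\Psi_{rr}=\frac{U_k'(r)}{2p(r)},\qquad\Psi_{\kappa r}=\frac1{2p(r)},\qquad\Psi_{\kappa\kappa}=-\frac14\int_{c_{ki}}^rp^{-3}.$$

Completing the square, its Hessian in the variables $(\lambda,r)$, evaluated at the point in a direction $(a,h)$, is at least

$$-\lambda_0^2a^2\Big(\frac2{p(r)U_k'(r)}+\int_{c_{ki}}^rp^{-3}\Big).$$

We have $p(r)U_k'(r)\ge\sqrt{U_k(r)}\,U_k'(r)=2/3$. Since $\lambda_0\le1$ and $\beta_*^{-3/2}\le8^kd^{3/2}$, we also have

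$$\lambda_0^3\int_{c_{ki}}^rp^{-3}\le\int_{c_{ki}}^r(U_k+\beta_*)^{-3/2}\le\frac{3\rho_k}{\beta_*^{3/2}}+\int_0^1\frac{dr'}{r'+\beta_*^{3/2}}\le Cd.$$

So this Hessian, too, is at least $-Cd\,a^2/\lambda_0$. As $(\lambda\log\lambda)''=1/\lambda$, the conclusion follows from Lemma 2.1(a) and continuity. □

**Lemma 4.3** *For all $\lambda\in\,]0,1]$ and $y,e\in\mathbb R^{d\times d}$,*

$$G(\lambda,y+e)+G(\lambda,y-e)-2G(\lambda,y)\le Cd^2\|e\|^{4/3}.$$

*Moreover, $G(\lambda,\cdot)$ is differentiable, and every maximizer $\beta$ satisfies*

$$\partial_{y_{ki}}G=\operatorname{sgn}(y_{ki}-c_{ki})\sqrt{U_k(y_{ki})+\lambda^2\beta_{ki}},\tag{11}$$

*where the square root vanishes if $y_{ki}=c_{ki}$.*

*Proof* For $\nu>0$, consider the convex function of $r$ given by

$$S_{ki}(\nu,r)=\max_{\kappa\ge0}\{\Psi_{ki}(\kappa,r)-\nu\kappa/\lambda\}.$$

It is nonincreasing in $\nu$. We drop the indices for a moment. The maximizer $\kappa(r)$ vanishes at $r=c$, and otherwise it solves $|\int_c^r(U+\kappa)^{-1/2}|=2\nu/\lambda$. The number $g(r)=\operatorname{sgn}(r-c)\sqrt{U(r)+\kappa(r)}$ is a subgradient of $S(\nu,\cdot)$ at $r$.

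Let $c\le r<r'$, so that $\kappa(r)\le\kappa(r')$, and put $\tilde g=\sqrt{U(r)+\kappa(r')}$. Since $U$ is nondecreasing on $[c,+\infty[$,

$$\frac{2\nu}\lambda=\int_c^{r'}(U+\kappa(r'))^{-1/2}\le\frac{g(r)}{\tilde g}\cdot\frac{2\nu}\lambda+\frac{r'-r}{\tilde g}.$$

Thus $\tilde g-g(r)\le(r'-r)/(2\nu)$. Also, $g(r')-\tilde g\le(r'-r)^{1/3}$. The same holds to the left of $c$, and integration gives

$$S(\nu,r+a)+S(\nu,r-a)-2S(\nu,r)\le a^2/\nu+3|a|^{4/3}.\tag{12}$$

Next, for $\nu'\in\mathbb R^{d+1}$ with $\nu_k'\ge\tau_k$ for all $k$, define

$$\mathcal D(\nu',y')=\sum_{k,i=1}^dS_{ki}(\nu'_k,y'_{ki})+\lambda\Big(\theta_d\nu'_{d+1}+\sum_{k=1}^d\big[3\theta_k\nu'_k+\tfrac12(\nu'_{k+1}-\nu'_k)^2\big]\Big).$$

We claim that $G(\lambda,y')\le\mathcal D(\nu',y')$. To see this, bound each $\Psi_{ki}$ in (9) by $S_{ki}+\lambda\nu'_k\beta_{ki}$, and each $\tau_k$ by $\nu'_k$. Then use the identity

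$$\sum_{k,i}\nu_k'\beta_{ki}=\nu_1'+\sum_{k=1}^d(\nu_{k+1}'-\nu_k')b_{k+1}$$

and the inequality $ab-\frac12(b-\theta)^2\le a\theta+\frac12a^2$. By (10) and concavity, all these inequalities are equalities for a maximizer at $y$ and its multipliers $\nu$. So $G(\lambda,y)=\mathcal D(\nu,y)$.

Let $h=\|e\|^{2/3}$. If $h\le\tau_d$, take $\nu'=\nu$. Otherwise take $\nu_k'=\max\{\nu_k,h\}$ for all $k$. In both cases $\nu_k'\ge h$ for $k\le d$.

Passing from $\nu$ to $\nu'$ increases neither the terms $S_{ki}$ nor the quadratic terms. A coordinate changes by at most $h$, and only if its coefficient in the linear part is at most $96\sqrt d\,h$. Hence $\mathcal D(\nu',y)\le G(\lambda,y)+Cd^2h^2$. Applying (12) to $\mathcal D(\nu',\cdot)$ proves the first assertion.

Differentiability follows from Lemma 2.1(b). Formula (11) holds because the objective in (9) is convex in $y$ and touches $G(\lambda,\cdot)$ from below. Finally, if $y_{ki}=c_{ki}$, then $\mu_{ki}=0<\nu_k$, so $\beta_{ki}=0$. □

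We now add one variable $t$. It compensates the amount $\lambda^2$ in the squared slope, and it lets $\lambda$ grow from a negligible size to a constant.

**Proposition 4.1** *For every $d\ge2$ there are a number $\ell\le Cd$, a function $s_0:\mathbb R\times\mathbb R^{d\times d}\to\mathbb R$, and differentiable convex functions $f_\omega$ on the same space, for $\omega\in\{-1,1\}^{d\times d}$, such that:*

(i) $\|\nabla f_\omega\|\le1/2$, *and $\nabla f_\omega$ is $\frac13$-Hölder with constant $Cd^2$.*

(ii) $\big|\|\nabla f_\omega(t,y)\|-s_0(t,y)\big|\le2^{-d}$ *whenever $y\notin\Sigma_\omega$.*

(iii) $\|\nabla f_\omega(-\ell d,0)\|\le2^{-d}$ *and* $\|\nabla_yf_\omega(-\ell,0)\|\ge1/9$.

(iv) $f_{-\omega}(t,y)=f_\omega(t,-y)$.

*Proof* Let $\ell=\max\{100,5C_0\}\,d$, and write $q=q(t)=e^{t/\ell}$. For $q/4\le\lambda\le q/2$, put

$$P(\lambda,t)=\ell\Big(\sqrt{q^2-\lambda^2}+\lambda\arcsin\frac\lambda q-\frac25\lambda\Big).$$

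Direct computation gives

$$P_t=\sqrt{q^2-\lambda^2},\qquad P_\lambda=\ell\Big(\arcsin\frac\lambda q-\frac25\Big),\qquad P_{tt}=\frac{q^2}{\ell P_t},\qquad P_{\lambda\lambda}-\frac{P_{\lambda t}^2}{P_{tt}}=\frac{\ell P_t}{q^2}\ge\frac\ell{5\lambda}.$$

On $\Omega=\,]-\infty,0]\times[-1,1]^{d\times d}$, define the bounded function

$$F(t,y)=\min_{q/4\le\lambda\le q/2}\{P(\lambda,t)+G(\lambda,y)\}.$$

*Convexity and regularity on $\Omega$.* By the last inequality above and Lemma 4.2, $P+G$ is jointly convex on every convex set of admissible triples $(\lambda,t,y)$. Since $G$ is $3d$-Lipschitz in $\lambda$ and $\ell\ge100d$, the formula for $P_\lambda$ shows that every minimizing $\lambda$ lies in $[q/3,\,0.45q]$.

Therefore, on a slab $|t-t_0|\le1/2$, the minimum may be taken over the fixed admissible interval $[0.3\,q(t_0),\,0.48\,q(t_0)]$. So $F$ is continuous and convex on each slab, and hence on $\Omega$. Using the same $\lambda$ at three points, Lemma 4.3 and the bound $P_{tt}\le1$ give

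$$F(\xi+e)+F(\xi-e)-2F(\xi)\le Cd^2\|e\|^{4/3}\qquad\text{if }\|e\|\le\tfrac12\text{ and }\xi\pm e\in\Omega.\tag{13}$$

*The slope on $\Omega$.* At an interior point, the convex function $F$ is touched from above by the differentiable function $P(\lambda,\cdot)+G(\lambda,\cdot)$, where $\lambda$ is a minimizer. So $F$ is differentiable there, with the same gradient. By (11),

$$\|\nabla F(t,y)\|^2=\bar s(t,y)^2-\lambda^2\sum_{k=1}^{d+1}\beta_{k0},\qquad\text{where }\ \bar s(t,y)=\Big(e^{2t/\ell}+\sum_{k,i=1}^dU_k(y_{ki})\Big)^{1/2}.\tag{14}$$

The function $\bar s$ does not depend on $\omega$.

*Extension to the whole space.* Define

$$f_\omega(\xi)=\min_{\xi'\in\Omega}\Big\{F(\xi')+\tfrac12\|\xi-\xi'\|\Big\},\qquad s_0=\min\{\bar s,\tfrac12\}.$$

The function $f_\omega$ is convex and $\frac12$-Lipschitz. Let $\Omega'=\,]-\infty,-\frac12]\times[-\frac12,\frac12]^{d\times d}$. At a point of $\Omega\setminus\Omega'$, moving an offending coordinate toward $\Omega'$ decreases $F$ at a rate of at least $0.7$, by (11) and the formula for $P_t$. So every minimizer $\xi'$ lies in $\Omega'$.

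Testing with $\xi'\pm e$ shows that $f_\omega$ inherits (13) for $\|e\|\le1/2$. For $\|e\|>1/2$, the same bound follows from the Lipschitz property. Lemma 2.1(b) now gives (i).

If $\xi\in\Omega'$ and $\|\nabla F(\xi)\|\le1/2$, then $\xi'=\xi$ is a minimizer, and $\nabla f_\omega(\xi)=\nabla F(\xi)$. In all other cases $\xi'\ne\xi$, so $\|\nabla f_\omega(\xi)\|=1/2$. In those cases we also have $\bar s(\xi)>1/2$. Hence (ii) follows from (14) and Lemma 4.1(a),(b).

At the two points in (iii), $\bar s$ equals $e^{-d}$ and $e^{-1}$, so $\nabla f_\omega=\nabla F$ there. The first bound follows. Since $0\notin\Sigma_\omega$, formula (11) and Lemma 4.1 give

$$\|\nabla_yf_\omega(-\ell,0)\|\ge\lambda\sqrt{1-4^{-d}}\ge\frac{\sqrt{15/16}}{3e}\ge\frac19.$$

Property (iv) is clear from the construction. □

**Theorem 4.1** *There is an absolute constant $n_0$ with the following property. For every $\alpha\in\,]0,1/3]$ and $n\ge n_0$ there is a point $x$, with $\|x\|\le1/2$, such that every randomized algorithm making at most $2^{\sqrt n/2}$ queries estimates $\nabla\varphi(x)$ with error greater than $n^{-2}$, for some $\varphi\in\mathcal F^n_\alpha$ minimized at $0$ and some slope oracle of precision $2^{-\sqrt n}$.*

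*Proof* Let $d=\lfloor\sqrt{n-1}\rfloor\ge\sqrt n-1$. Our functions will depend only on the first $d^2+1$ coordinates. Put $z=(-\ell d,0)$, $R=2\ell d$ and

$$\varphi_\omega(\xi)=\frac1{Rd^3}\Big(f_\omega(z+R\xi)-\langle\nabla f_\omega(z),R\xi\rangle\Big).$$

This convex function is minimized at $0$. By Proposition 4.1(i), for large $d$,

$$\|\nabla\varphi_\omega(\xi)-\nabla\varphi_\omega(\xi')\|\le d^{-3}\min\big\{1,\ Cd^2R^{1/3}\|\xi-\xi'\|^{1/3}\big\}\le\|\xi-\xi'\|^\alpha.$$

So $\varphi_\omega\in\mathcal F_\alpha^n$. Define $x$ by $z+Rx=(-\ell,0)$. Then $\|x\|\le1/2$, and (iii) and (iv) give, for large $d$,

$$\|\nabla\varphi_\omega(x)-\nabla\varphi_{-\omega}(x)\|\ge\frac{2(1/9-2^{-d})}{d^3}\ge\frac1{5d^3}.\tag{15}$$

Call a query $\xi$ *revealing* for $\omega$ if the $y$-component of $z+R\xi$ lies in $\Sigma_\omega$. The oracle for $\varphi_\omega$ answers revealing queries exactly. To every other query it returns the reference value $d^{-3}s_0(z+R\xi)$, which does not depend on $\omega$. By (ii) and (iii), its error is at most $2^{1-d}d^{-3}\le2^{-\sqrt n}$.

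Fix the random seed of the algorithm, and run it with the reference answers. It makes at most $2^{\sqrt n/2}$ queries. For uniformly random $\omega$, each of them is revealing with probability at most $d2^{-d}$. So, for large $n$, with probability at least $1/2$ none of them is revealing for $\omega$ or for $-\omega$.

In that event the algorithm returns the same vector for $\varphi_\omega$ and $\varphi_{-\omega}$. By (15), the mean of the two squared errors is then at least $(10d^3)^{-2}$. Averaging over $\omega$ and the seed, we find an $\omega$ for which the error is at least $1/(15d^3)$. This exceeds $n^{-2}$ for large $n$. □

**Corollary 4.1** *Let $\alpha\in\,]0,1]$. Reconstruction of gradients is tractable, in the sense of Definition 2.1, if and only if $\alpha>1/3$. The same holds for reconstruction of values.*

*Proof* For $\alpha>1/3$, apply Theorem 3.1 and Corollary 3.1. For $\alpha\le1/3$, Theorem 4.1 with $\varepsilon=n^{-2}$ excludes tractability for gradients.

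Suppose that values can be estimated with error $\varepsilon'$. For $\|x\|\le1/2$, forward differences with step $h\le1/2$ then give $\nabla\varphi(x)$ with error at most $\sqrt n\,(h^\alpha+2\varepsilon'/h)$. This is below $n^{-2}$ when $h$ and $\varepsilon'$ are suitable negative powers of $n$. So Theorem 4.1 excludes tractability for values as well. □

Some questions remain. The polynomial in Theorem 3.1 has a large degree, which we have not tried to optimize, and its optimal behavior as $\alpha\downarrow1/3$ is unknown. Theorem 4.1 concerns the accuracy $n^{-2}$, and we have not proved a lower bound for constant accuracy. Its proof also uses the exponentially small error of the oracle, which conceals the remainder $\beta_{d+1,0}$ in (14) and the tilt by $\nabla f_\omega(z)$. We do not know whether the threshold $1/3$ persists for an oracle that returns exact real numbers.
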